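# Computational Limits on Estimating Personalized Diagnostic Rules from Unpaired Ordinal Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Two diagnostic modalities can be compared by giving each subject both (paired design) or only one (unpaired design). Liu, Wang, Huang and Zeng estimated personalized rules for choosing a modality under both designs, but their bound for unpaired data needs a sample exponential in the number $d$ of features. We determine how far this can be improved when scores are ordinal, the modality is randomized, and a linear rule with margin $d^{-1/2}$ identifies the better modality for every subject. With unrestricted computation, $O(d\log d)$ unpaired subjects suffice for any fixed accuracy. Assuming subexponential hardness of learning with errors, we find the exact limiting worst-case regret of polynomial-time methods, for every weighting of the errors. It is given by linear programming and is attained by a one-pass algorithm. If the two scores never tie and their difference is otherwise unrestricted, the limiting probability of choosing the inferior modality is 0 with at most three score categories and 1/2 with four or more. Adding $d^{1-\kappa}$ paired subjects, for any $\kappa>0$, leaves the limit unchanged, although $O(d)$ paired subjects suffice on their own.

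**Keywords:** Personalized Screening; Paired Design; Ordinal Scores; Computational Lower Bound

## 1. Introduction

In imaging studies, a reader usually summarizes an examination by a score on a short ordinal scale. When two modalities compete, the one that gives the more accurate score may depend on the subject's age, anatomy or biomarkers. Examining each subject with both modalities shows directly which did better. Cost, risk and interference between examinations often rule this out, and the investigator then has one score per subject [1].

Liu et al. [2] formulated the choice of modality as a weighted classification problem, in the manner of outcome weighted learning [3]. With paired data, the class label is the sign of a within-subject score difference. With unpaired data, they borrow the missing score from subjects with similar features. Their Theorem 3 contains the terms $(na_n^d/\log n)^{-1/2}+a_n^2$, where $a_n$ is a bandwidth, and these are small only if $n$ is exponential in $d$. They note this difficulty and suggest dimension reduction. It is natural to ask whether a better algorithm could remove it when the optimal rule is simple.

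Related statistical work includes policy learning from preferences between outcomes [4], sharp bounds on the probability of benefit for ordinal outcomes [5], and minimax regret rules based on partial identification [6]. There the obstacle is that two marginal distributions do not determine a joint distribution. In our setting the optimal rule is identified, and the obstacle is computation.

The closest computational results concern linear classifiers with Massart noise, in which each label is flipped with an unknown probability of at most $\eta$. Error arbitrarily close to $\eta$ is attainable in polynomial time [7], with especially simple algorithms under a margin condition [8, 9]. For statistical query algorithms, this is optimal up to a constant [10] and in fact exactly [11]. For general algorithms, Diakonikolas et al. [12] proved a lower bound of order $\eta$ from the learning with errors (LWE) assumption. Tiegel [13] obtained error near 1/2 when label errors are unrestricted. These theorems do not determine the limit for unpaired studies, where the comparison within each subject is free of noise and all difficulty comes from hiding one score.

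This paper finds that limit, under the LWE assumption, for populations in which a large-margin linear rule is always correct. A one-pass algorithm splits the population into two groups such that, in each group, one modality's scores approximately dominate the other's in distribution. Conversely, when scores are ordered in this way, no polynomial-time method can guarantee an improvement on the better one-size-fits-all rule. The two statements match for every weight function. On a scale with at least four categories, they yield populations in which the optimal rule has an area under the ROC curve (AUC) near 1, while a given polynomial-time method cannot appreciably exceed the AUC of 3/4 available without personalization. Our algorithm extends the update of [8]. Our reduction follows the plan of [10, 12], with a construction that loses no constant factor.

## 2. Methods

### 2.1. Diagnostic rules and regret

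Let $D\in\{0,1\}$ be disease status, $X\in\mathbb R^d$ the features, and $Y_A,Y_B\in\{1,\dots,K\}$ the scores under modalities $A$ and $B$. High scores are desirable for diseased subjects and low scores for healthy ones. We therefore set $S_A=Y_A$ if $D=1$ and $S_A=K+1-Y_A$ if $D=0$, and define $S_B$ likewise. The class label of [2] is $V=\operatorname{sign}(S_A-S_B)$, with $V=0$ for a tie. We call $\theta=(D,S_A,S_B)$ the subject's *profile*, and we call a distribution of profiles a *table*.

Fix integers $0\le g\le G\le K-1$ with $G\ge1$, the smallest and largest permitted score differences. Put

$$\Theta_v=\{\theta: g\le v(S_A-S_B)\le G\}\quad(v=\pm1),\qquad \Theta=\Theta_1\cup\Theta_{-1}.$$

Thus $g=0$ permits ties, $g=1$ excludes them, and $G=K-1$ imposes no restriction.

A rule $\mathcal T$, possibly randomized, maps $X$ to $1$ (use $A$) or $-1$ (use $B$). For $0<\gamma\le1$, let $\mathcal P(d,\gamma)$ be the class of populations for which some unit vector $w^*$ satisfies, almost surely,

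$$\|X\|\le1,\qquad |w^*\cdot X|\ge\gamma,\qquad \theta\in\Theta_{\mathcal T^*(X)},\quad\text{where }\mathcal T^*(x)=\operatorname{sign}(w^*\cdot x).\tag{1}$$

For linear rules we take $\operatorname{sign}(0)=1$.

Let $W:\Theta\to[0,\infty)$ be any weight function that vanishes on ties, and let $W_{\max}$ be its maximum. The regret is

$$\operatorname{Reg}(\mathcal T)=E\big[W(\theta)\,I\{\mathcal T(X)\ne\mathcal T^*(X)\}\big].$$

The excess risks for the two criteria of [2] are obtained with

$$W_1=\omega_D\,I(S_A\ne S_B),\qquad W_2=\omega_D\,|S_A-S_B|,\qquad \omega_D=\omega D+(1-\omega)(1-D),$$

where $\omega\in[0,1]$ balances sensitivity and specificity. Throughout, $K,g,G$ and $W$ are fixed and known.

For $a\in\{0,1\}$ and $1\le j\le K$, define

$$\psi_{1aj}(\theta)=I(D=a)\{I(S_A\ge j+g)-I(S_B\ge j)\},$$

and define $\psi_{-1aj}$ by exchanging $A$ and $B$. Directly from the definitions,

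$$\psi_{vaj}\ge0\ \text{ on }\Theta_v,\qquad \psi_{vaj}\le0\ \text{ on }\Theta_{-v}.\tag{2}$$

Write $\mu(f)$ for the integral of $f$ under $\mu$. A table $\mu$ on $\Theta$ is *$v$-ordered* if $\mu(\psi_{vaj})\ge0$ for all $a,j$. It is *ordered* if this holds for some $v$. Being $1$-ordered means that $S_A-g$ stochastically dominates $S_B$ within each disease class.

Let $c_v(\mu)=\sum_{\theta\in\Theta_v}W(\theta)\mu(\theta)$. This is the regret of assigning $-v$ to everyone. Our limit is

$$L(W)=\max_{\mu\text{ ordered}}\ \min\{c_1(\mu),c_{-1}(\mu)\}.\tag{3}$$

It is the larger of the values of two linear programs, one for each $v$, and it does not involve the features.

### 2.2. Estimation from paired data

A paired subject supplies $(X,\theta)$. Given $m$ such subjects, run the perceptron: start from $w=0$, and add $V_iX_i$ whenever $V_i\ne0$ and $V_i\,w\cdot X_i\le0$. Classify a new subject with one of the $m$ vectors held before each step, chosen uniformly at random.

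### 2.3. Estimation from unpaired data

An unpaired subject supplies $(X,D,M,S)$. Here $M$ is an independent fair sign, and $S=S_A$ if $M=1$ and $S=S_B$ otherwise. We use two estimators based on $n$ such subjects. Neither matches subjects to one another.

The *exhaustive rule* maximizes

$$\frac1n\sum_{i=1}^nM_i(2S_i-K-1)\operatorname{sign}(w\cdot X_i)$$

over a $\gamma/2$-net of the unit sphere with at most $(5/\gamma)^d$ points.

The *one-pass rule* uses the unbiased estimates

$$\hat\psi_{vaj}=2I(D=a)\{I(M=v,\,S\ge j+g)-I(M=-v,\,S\ge j)\}.$$

Let $\Pi$ be Euclidean projection onto $\mathcal Q=\{q\in\mathbb R^{4K}:q\ge0,\ \|q\|\le1\}$. Start from $w_1=0$ and $q_1=0$. For subject $i$, put $v_i=\operatorname{sign}(w_i\cdot X_i)$. Let $\Psi_i\in\mathbb R^{4K}$ have coordinates $I(v=v_i)\hat\psi_{vaj}$, evaluated on that subject, and put $r_i=q_i\cdot\Psi_i$. Update

$$w_{i+1}=w_i+\frac{\gamma}{2\sqrt{Kn}}\,\frac{r_iv_iX_i}{|w_i\cdot X_i|+\gamma},\qquad q_{i+1}=\Pi\Big(q_i-\frac{\Psi_i}{2\sqrt{Kn}}\Big).\tag{4}$$

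The denominator in the first update is taken from the Perspectron [8]. The second update is the standard online learning device for enforcing several inequalities at once [14].

For a new subject, let $\bar{\mathcal T}(X)=\operatorname{sign}(w_i\cdot X)$ with $i$ uniform on $\{1,\dots,n\}$. If $\bar{\mathcal T}(X)=v$, the final rule $\hat{\mathcal T}$ selects $A$ with probability

$$\pi_v\in\arg\min_{0\le\pi\le1}\ \max_{\mu\ v\text{-ordered}}\{\pi c_{-1}(\mu)+(1-\pi)c_1(\mu)\}.\tag{5}$$

The constants $\pi_{\pm1}$ do not depend on the data. Training takes $O(nd)$ arithmetic operations.

## 3. Theoretical Properties

We begin with two benchmarks that follow from standard arguments.

**Theorem 1.** *For every population in $\mathcal P(d,\gamma)$, the paired rule has expected regret at most $W_{\max}/(\gamma^2m)$. The exhaustive unpaired rule has expected regret at most $W_{\max}K\sqrt{d\log(5/\gamma)/(2n)}$.*

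When $\gamma=d^{-1/2}$, any fixed accuracy is therefore reached with $O(d)$ paired subjects or $O(d\log d)$ unpaired subjects. The next result describes what can be done quickly with unpaired data.

**Theorem 2.** *For every population in $\mathcal P(d,\gamma)$, the one-pass rule satisfies*

$$E\operatorname{Reg}(\hat{\mathcal T})\le L(W)+\frac{C}{\gamma\sqrt n},$$

*where $C$ depends only on $K,g,G,W$. Moreover, if $0<P(D=1)<1$, there is a random $\varepsilon_n\ge0$ with $E\varepsilon_n\le6\sqrt{K/n}/\gamma$ and the following property. At every cut point, the sensitivity of $\bar{\mathcal T}$ is at least that of each single modality minus $\varepsilon_n/P(D=1)$, and its specificity is at least that of each single modality minus $\varepsilon_n/P(D=0)$.*

The lower bound needs a hardness assumption. Let $s\in\{\pm1\}^k$ be uniform subject to $s_k=1$. A *planted sample* $U\in[-\frac12,\frac12)^k$ has independent uniform coordinates $U_1,\dots,U_{k-1}$. Its last coordinate is determined by $s\cdot U\equiv e\pmod 1$, where $e\sim N(0,k^{-8})$ is independent noise. A *null sample* is uniform on the cube.

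**(H)** No randomized algorithm running in time $2^{O(k^{0.9})}$ distinguishes independent planted samples with a common unknown $s$ from independent null samples, with advantage bounded away from zero for all large $k$.

Condition (H) follows from the standard subexponential LWE assumption. That assumption says that, for each $\beta<1$, LWE in dimension $k$ with polynomial modulus and noise width a large multiple of $\sqrt k$ cannot be solved in time $2^{O(k^\beta)}$ with advantage $2^{-O(k^\beta)}$. It implies the same hardness for uniform samples modulo 1, a secret of random signs, and any inverse-polynomial Gaussian noise level [12, Assumption 2.4 and Lemma 2.5].

Fix $\kappa>0$. Call a procedure *efficient* if it uses at most $d^{1-\kappa}$ paired subjects and polynomially many unpaired subjects, and assigns a modality to a new subject in time polynomial in $d$. It may be randomized, and its rule need not be linear.

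**Theorem 3.** *Assume (H). Let $\mu$ be an ordered table and let $\epsilon>0$. For every efficient procedure and infinitely many $d$, there is a population in $\mathcal P(d,d^{-1/2})$, with table within total variation distance $\epsilon$ of $\mu$, on which the procedure has*

$$E\operatorname{Reg}\ \ge\ \min\{c_1(\mu),c_{-1}(\mu)\}-\epsilon.$$

*The population can be chosen to satisfy condition (C.1) of [2], namely that $Y_A$, $Y_B$ and $M$ are independent given $(X,D)$.*

Take $n=d^2$ in Theorem 2, and take a maximizer of (3) in Theorem 3. This gives the main result.

**Corollary 1.** *Under (H), for all $K,g,G$ and $W$,*

$$\inf_{\text{efficient procedures}}\ \limsup_{d\to\infty}\ \sup_{\mathcal P(d,d^{-1/2})}E\operatorname{Reg}=L(W).$$

*The same holds if the supremum is restricted to populations satisfying (C.1).*

A four-category example shows the mechanism. Suppose half of the subjects have $(S_A,S_B)=(4,1)$ and half have $(2,3)$, so that each modality is better for half. The same marginal distributions arise from equal numbers of $(4,3)$ and $(2,1)$, for which $A$ is always better. We construct features for which the first two groups are hard to tell apart and overlap slightly. Subjects in the overlap receive the second pair of profiles. This makes the paired data perfectly separable and leaves the law of the unpaired data unchanged.

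Theorems 1–3 are proved in Appendices A–C.

## 4. Numeric Examples

All values in this section are exact.

### 4.1. Effect of the rating scale

Write $\bar\omega=\max(\omega,1-\omega)$.

**Proposition 1.**

*(a) If $K\le3g$ or $G=g$, then $L(W)=0$ for every $W$.*

*(b) If $K\ge3g+1$ and $G=K-1$, then $L(W_1)=\bar\omega/2$ and $L(W_2)=\bar\omega(K-1-2g)/2$.*

*(c) If $g=1$ and $K\ge4$, then $L(W_1)=\bar\omega/3$ for $G=2$, and $L(W_1)=\bar\omega/2$ for $G\ge3$.*

*Proof.* We treat $1$-ordered tables, the other case being symmetric. Within each disease class, such a table has $S_A\ge1+g$ and $S_B\le K-g$ almost surely, and $E(S_A-S_B)\ge g$.

(a) If $K\le3g$, then $S_B-S_A\le K-1-2g<g$. If $G=g$, the bound on the mean forces $S_A-S_B=g\ge1$. In both cases $\Theta_{-1}$ has no mass.

(b) Use only the disease class with weight $\bar\omega$, and put equal mass on $(K,1)$ and $(1+g,K-g)$. The marginals equal those of $(K,K-g)$ and $(1+g,1)$, so the table is ordered. It attains both stated values.

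For $W_1$, the upper bound follows from $c_1+c_{-1}\le\bar\omega$. For $W_2$, write

$$(S_B-S_A)_+=\sum_{j=g+2}^{K-g}I(S_A<j\le S_B).$$

Within each disease class, $P(S_A<j)+P(S_B\ge j)\le1$. Each of the $K-1-2g$ events therefore has probability at most $1/2$.

(c) For $G\ge3$, use equal mass on $(4,1)$ and $(2,3)$. For $G=2$, let $\lambda$ be the probability of $\Theta_{-1}$ within a disease class. The bound on the mean gives $2(1-\lambda)-\lambda\ge1$, so $\lambda\le1/3$. Equal mass on $(3,1)$, $(4,2)$ and $(2,3)$ is ordered and attains this bound. ∎

Without ties and with $G=K-1$, the limit for the second criterion of [2] is thus $\bar\omega(K-3)_+/2$. Table 1 gives the limits for the first criterion, rescaled to unit weights.

**Table 1.** Limiting worst-case probability of choosing the inferior modality, with no ties, margin $d^{-1/2}$ and polynomially many subjects. The positive entries assume (H).

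| Scale | Paired, polynomial time | Unpaired, unrestricted time | Unpaired, polynomial time |
|---|---|---|---|
| $K\le3$ or $G=1$ | 0 | 0 | 0 |
| $K\ge4$, $G=2$ | 0 | 0 | 1/3 |
| $K\ge4$, $G\ge3$ | 0 | 0 | 1/2 |

### 4.2. Effect on the AUC

The AUC of a rule is the probability that a diseased subject's selected score exceeds that of an independent healthy subject, with ties counted as one half.

**Corollary 2.** *Assume (H), and let $K\ge4$, $g=1$, $G=K-1$ and $\epsilon>0$. For every efficient procedure and infinitely many $d$, there is a population in $\mathcal P(d,d^{-1/2})$ satisfying (C.1) on which $\mathcal T^*$ has AUC at least $1-\epsilon$, modality $A$ alone has AUC within $\epsilon$ of $3/4$, and the procedure has expected AUC at most $3/4+\epsilon$.*

*Proof.* Under $\mu$, let $D$ be a fair coin, and independently let $(S_A,S_B)$ be $(K,1)$ or $(2,K-1)$ with equal probability. Suppose first that the population has exactly this table. Then $\mathcal T^*$ has AUC 1 and $A$ has AUC 3/4.

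For any rule, let $t_a$ be the probability of a wrong assignment given $D=a$. A pair of one diseased and one healthy subject is concordant if both are assigned correctly, and discordant if both are assigned wrongly. If exactly one is assigned wrongly and the two have the same $(S_A,S_B)$, their scores tie. Their values of $(S_A,S_B)$ differ with probability 1/2. Hence

$$2\,\mathrm{AUC}-1\le(1-t_0)(1-t_1)-t_0t_1+\tfrac12.$$

With $W\equiv1$, this reads $\mathrm{AUC}\le5/4-\operatorname{Reg}$.

Both quantities are Lipschitz functions of the joint law of profile and assignment when prevalence is near 1/2. These conclusions therefore hold up to $O(\epsilon')$ for tables within $\epsilon'$ of $\mu$. Since $c_1(\mu)=c_{-1}(\mu)=1/2$, Theorem 3 with small $\epsilon'$ completes the proof. ∎

## 5. Discussion

In the model studied here, the exponential sample requirement of kernel matching can be avoided. Under (H), however, whenever $L(W)>0$, no polynomial-time replacement has vanishing worst-case regret. This covers any efficient combination of dimension reduction, variable selection, imputation and classification. Pairing can thus be valuable for computational reasons even when unpaired data hold ample information.

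The lower bound also applies to any larger model containing (1). The matching upper bound uses separability, and we have not determined the limit when within-subject comparisons are noisy. The zero limit for short scales depends on the absence of ties: for $g=0$, Proposition 1(b) gives a positive limit even for binary scores.

Our results concern the worst case as the dimension grows, and the hard populations are artificial. They do not imply that a study with a few features, such as the Parkinson's disease study in [2], is computationally difficult. They show that a high-dimensional guarantee below $L(W)$ needs assumptions beyond a correct linear rule, a margin, randomization and (C.1).

## Appendix A. Proof of Theorem 1

After $h$ perceptron updates, $w\cdot w^*\ge h\gamma$ and $\|w\|^2\le h$. Hence $h\le\gamma^{-2}$ [15]. Each iterate is independent of the next subject, and every error on an untied subject causes an update. The expected regrets of the $m$ iterates therefore sum to at most $W_{\max}\gamma^{-2}$.

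For the exhaustive rule, put $\tau=M(2S-K-1)$. Then $|\tau|\le K$ and $E(\tau\mid X,\theta)=S_A-S_B$. By (1),

$$W_{\max}E[\tau(\mathcal T^*-\mathcal T)]=2W_{\max}E\big[|S_A-S_B|\,I(\mathcal T\ne\mathcal T^*)\big]\ge2\operatorname{Reg}(\mathcal T).$$

The net contains a rule equal to $\mathcal T^*$ almost surely. The expected shortfall of the empirical maximizer in $E[\tau\mathcal T]$ is thus at most the expected maximum, over the net, of the centered empirical objective. Hoeffding's lemma bounds this by $K\sqrt{2d\log(5/\gamma)/n}$. ∎

## Appendix B. Proof of Theorem 2

We use the usual bound for online gradient steps [16]. Suppose $x_1=0$ and $\|y_i\|\le\Gamma$, and let $x_{i+1}$ be the projection of $x_i+y_i/(\Gamma\sqrt n)$ onto a closed convex set. Expanding $\|x_{i+1}-x\|^2$ and summing gives

$$\sum_{i=1}^ny_i\cdot(x-x_i)\le\Gamma\sqrt n\tag{B.1}$$

for every $x$ in the set with $\|x\|\le1$.

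At most $K$ coordinates of $\Psi_i$ are nonzero, so $|r_i|\le\|\Psi_i\|\le2\sqrt K$. Averaging $r_i$ over $M_i$ gives

$$\bar r_i=\sum_{a,j}(q_i)_{v_iaj}\,\psi_{v_iaj}(\theta_i).$$

By (2), $\bar r_iv_i\mathcal T^*(X_i)\ge0$. Consequently $\bar r_iv_i\,w^*\cdot X_i\ge\gamma|\bar r_i|$, and

$$\frac{\bar r_iv_iX_i\cdot(w^*-w_i)}{|w_i\cdot X_i|+\gamma}\ \ge\ \frac{\gamma|\bar r_i|-\bar r_i|w_i\cdot X_i|}{|w_i\cdot X_i|+\gamma}\ \ge\ -\bar r_i.$$

Apply (B.1) to the first update in (4), with $x=w^*$ and $\Gamma=2\sqrt K/\gamma$. Taking expectations yields

$$-E\sum_ir_i\le2\sqrt{Kn}/\gamma.\tag{B.2}$$

Let $y^-$ denote the coordinatewise negative part of $y$, so that $\max_{q\in\mathcal Q}(-q\cdot y)=\|y^-\|$. Applying (B.1) to the second update gives

$$\Big\|\Big(\sum_i\Psi_i\Big)^-\Big\|\le2\sqrt{Kn}-\sum_ir_i.\tag{B.3}$$

Given the training data, define $\mu_v(\cdot)=P(\bar{\mathcal T}(X)=v,\ \theta\in\cdot)$ for a new subject. Let $\bar\Psi$ have coordinates $\mu_v(\psi_{vaj})$. Then

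$$n\bar\Psi=\sum_iE(\Psi_i\mid\text{subjects }1,\dots,i-1).$$

Orthogonality of martingale differences gives $E\|n\bar\Psi-\sum_i\Psi_i\|\le2\sqrt{Kn}$. Put $\varepsilon_n=\|\bar\Psi^-\|$. Together with (B.2) and (B.3), this gives

$$E\varepsilon_n\le(4+2/\gamma)\sqrt{K/n}\le6\sqrt{K/n}/\gamma.$$

If $S_{\bar{\mathcal T}}$ is the score selected by $\bar{\mathcal T}$, then

$$P(D=a,\,S_{\bar{\mathcal T}}\ge j)-P(D=a,\,S_B\ge j)\ge\mu_1(\psi_{1aj})\ge-\varepsilon_n.$$

The comparison with $A$ uses $\mu_{-1}$ in the same way. Dividing by $P(D=a)$ proves the claims about sensitivity and specificity.

It remains to bound the regret. Put

$$f_v(\theta)=W(\theta)\{\pi_vI(\theta\in\Theta_{-1})+(1-\pi_v)I(\theta\in\Theta_1)\}.$$

By the minimax theorem, the value of (5) is at most $L(W)$. Thus $\mu(L(W)-f_v)\ge0$ for every nonnegative measure $\mu$ on $\Theta$ with $\mu(\psi_{vaj})\ge0$ for all $a,j$. Farkas' lemma provides constants $\alpha_{vaj}\ge0$, depending only on $K,g,G,W$, such that

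$$f_v\le L(W)-\sum_{a,j}\alpha_{vaj}\psi_{vaj}\quad\text{on }\Theta.$$

Therefore

$$\operatorname{Reg}(\hat{\mathcal T})=\sum_v\mu_v(f_v)\le L(W)-\alpha\cdot\bar\Psi\le L(W)+\|\alpha\|\varepsilon_n.$$

Taking expectations completes the proof. ∎

## Appendix C. Proof of Theorem 3

Three devices come from [10, 12]: parallel slabs that widen away from the origin, removal of thin boundary zones, and a polynomial embedding. Our transformation gives the two classes exactly equal densities on an overlap event, which allows profiles to be exchanged there.

By symmetry, assume that $\mu$ is $1$-ordered. These tables form a rational polytope, so we may assume that $\mu$ is rational. We may also assume that $c=\min\{c_1(\mu),c_{-1}(\mu)\}>0$. Put $\ell(\theta)=1$ on $\Theta_1$ and $\ell(\theta)=-1$ elsewhere.

Within each disease class, couple the two marginals of $\mu$ by their quantile functions, and call the resulting table $\nu$. Under $\mu$, $S_A$ lies stochastically between $S_B+g$ and $S_B+G$. Hence $\nu$ is supported on $\Theta_1$. It gives $(D,S_A)$ and $(D,S_B)$ the same laws as $\mu$ does.

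Below, $k$ is large and all $o(1)$ terms are uniform in $s$. The reduction makes $2^{o(k)}$ draws, so a total variation error of $O(2^{-k})$ per draw is negligible. This allows us to work to polynomially many bits and to stop each rejection loop after $k$ attempts. It also allows us to analyze planted samples with the noise conditioned on $|e|\le b$, where $b=k^{-3}$.

A planted sample then has density $h(s\cdot U)$ on the cube, where $h$ is 1-periodic and vanishes outside $\mathbb Z+[-b,b]$. Any $k-1$ of its coordinates are independent and uniform. In particular, $E(s\cdot U)^2=k/12$.

### Step 1. Transforming one sample

Set

$$\sigma=k^{-2},\qquad \delta=k^{-4/3},\qquad J=\lceil k^{3/4}\rceil,\qquad \mathcal B=[-\tfrac12+2\delta,\tfrac12-2\delta]^k.$$

Let $\delta_1=0$, $\delta_{-1}=\delta$, $\Xi_1=[-\sigma,\sigma]$, and

$$\Xi_{-1}=\Big\{\xi:\ |\xi|\le(1-k^{-1/12})\sigma,\ \ \big|j\xi+\delta-\sigma|j|\big|\ge6b\ \text{ for all integers }|j|\le J\Big\}.$$

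Given a sign $\ell$ and a sample $U$, draw $\xi$ uniformly from $[-\sigma,\sigma]$ and form

$$Z=(1+\xi)U+\delta_\ell\mathbf e_k,$$

where $\mathbf e_k$ is the last coordinate vector. Reject if $\xi\notin\Xi_\ell$ or $Z\notin\mathcal B$. Otherwise accept with probability $\{(1+\xi)/(1+\sigma)\}^{k-1}$. This transformation does not use $s$.

The acceptance probability is $1-o(1)$ for either sign and either kind of sample, for the following reasons.

- The constraint for $j=0$ always holds, and each other $j$ removes length at most $12b$. Thus $P(\xi\notin\Xi_{-1})\le k^{-1/12}+12J/k$.
- Each coordinate moves by at most $2\delta$, so $P(Z\notin\mathcal B)\le8k\delta$.
- The last rejection has probability at most $2k\sigma$.

For every $\xi$ and $\ell$, the image of the cube contains $\mathcal B$. Hence, for null samples, an accepted $Z$ is uniform on $\mathcal B$ whatever the value of $\ell$.

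For planted samples, put $u=s\cdot U$ and $t=s\cdot Z=(1+\xi)u+\delta_\ell$. Define

$$H_\ell(u)=\{(1+\xi)u+\delta_\ell:\xi\in\Xi_\ell\}.$$

The map $(U,\xi)\mapsto(Z,u)$ is injective where $u\ne0$, with absolute Jacobian $(1+\xi)^{k-1}|u|$. On acceptance, $(Z,u)$ therefore has subprobability density

$$\frac{h(u)}{2\sigma(1+\sigma)^{k-1}|u|}\,I(z\in\mathcal B)\,I\{s\cdot z\in H_\ell(u)\}.\tag{C.2}$$

On the *overlap event* $O=\{t\in H_1(u)\cap H_{-1}(u)\}$, this density does not depend on $\ell$. Overlap requires $2\sigma|u|\ge\delta$, that is, $|u|\ge k^{2/3}/2$. Chebyshev's inequality gives $P(O)=O(k^{-1/3})$.

### Step 2. A separating polynomial

Put $\rho_j=j+\sigma|j|+3b$ and

$$R(y)=\prod_{|j|\le J}(y-\rho_j)(y-j-\tfrac12).$$

This polynomial has degree $p=4J+2$. It is negative exactly on the intervals $(\rho_j,j+\frac12)$ with $|j|\le J$.

Consider an accepted planted sample, and let $j$ be the integer nearest to $u$. Then $|u-j|\le b$ and $|t-j|\le b+\sigma k+\delta\le\frac14$.

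*Suppose that $\ell=1$ or that $O$ occurs.* Then $t\in H_1(u)$, so $t\le u+\sigma|u|\le\rho_j-b$. Thus $R(t)>0$, and $t$ is at distance at least $b$ from every root.

*Suppose that $\ell=-1$ and $O$ does not occur.* Then $|\xi u+\delta|>\sigma|u|$. Since $\xi u+\delta\ge-\sigma|u|$, it follows that

$$\xi u+\delta>\sigma|u|.$$

The bound on $|\xi|$ gives $\delta>k^{-1/12}\sigma|u|$. Hence $|u|<k^{3/4}$ and $|j|\le J$. The same display gives $j\xi+\delta-\sigma|j|>-2\sigma b$. By the definition of $\Xi_{-1}$, this quantity must then be at least $6b$. Consequently

$$t\ge j+j\xi+\delta-2b\ge\rho_j+b.$$

Thus $R(t)<0$, and again $t$ is at distance at least $b$ from every root.

Round each coordinate of $Z$ to a multiple of $k^{-5}$, and call the result $Z'$. This changes $t$ by at most $k^{-4}\le b/2$. The sign of $R$ is preserved, and $|R(s\cdot Z')|\ge(b/2)^p$.

Let $\Phi(z)=\{(1,z)/k\}^{\otimes p}\in\mathbb R^{(k+1)^p}$. Then $\|\Phi(Z')\|\le1$, and

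$$R(s\cdot z)=k^p\Big\langle\bigotimes_{y:\,R(y)=0}(-y,s),\ \Phi(z)\Big\rangle.$$

Each factor $(-y,s)$ has norm at most $k$. Normalizing the tensor gives a unit vector $w_s$ such that $w_s\cdot\Phi(Z')$ has the sign of $R(t)$ and

$$|w_s\cdot\Phi(Z')|\ge(2k^5)^{-p}.\tag{C.3}$$

### Step 3. Exchanging profiles on the overlap

Draw $\theta\sim\mu$ and apply Step 1 with sign $\ell(\theta)$. Repeat both draws until acceptance. For planted samples, let $\tilde P_s$ be the law of the resulting $(Z',\theta)$. Define $P_s$ by the same experiment, except that $\theta$ is replaced by a fresh draw from $\nu$ when $O$ occurs. Also let $\Lambda_{s,\ell}$ be the law of an accepted $Z'$ for a fixed sign $\ell$. These laws have four properties.

1. Under $P_s$, the profile belongs to $\Theta_v$ for $v=\operatorname{sign}(w_s\cdot\Phi(Z'))$. This follows from Step 2, because $\nu$ is supported on $\Theta_1$.
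2. Unpaired observations have the same law under $P_s$ and $\tilde P_s$. Indeed, by (C.2), the original profile has conditional law $\mu$ given any $(Z,u)$ in $O$. Replacing $\mu$ by $\nu$ preserves the laws of $(D,S_A)$ and $(D,S_B)$.
3. One can sample $\tilde P_s$ from planted samples without knowing $s$. One can sample $P_s$ when $s$ is known. Both take time polynomial in $k$.
4. $P_s$ is within $o(1)$ in total variation of the law that draws $\theta\sim\mu$ and then $Z'\sim\Lambda_{s,\ell(\theta)}$. This is because rejection and overlap both have probability $o(1)$.

### Step 4. The populations

We use many independent copies of $P_s$, so that the paired subjects miss most copies. Set

$$d_0=k^{12p},\qquad N=d_0^{\lceil1/\kappa\rceil},\qquad d=Nd_0.$$

Then $\log d=O(k^{3/4}\log k)$ and $d^{1-\kappa}/N\le d_0^{-\kappa}=o(1)$.

Draw independent secrets $\mathbf s=(s^1,\dots,s^N)$. To generate a subject, choose a block $i$ uniformly from $\{1,\dots,N\}$ and draw $(Z',\theta)\sim P_{s^i}$. Independently draw a tag $\zeta$ uniformly from $\{2^{-k},2\cdot2^{-k},\dots,1\}$. Put

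$$X=\tfrac12\big(\mathbf e_i\otimes\Phi(Z'),\ \zeta,\ 0,\dots,0\big)\in\mathbb R^d.$$

Call this population $P_{\mathbf s}$. Let $w^*$ be $N^{-1/2}\sum_i\mathbf e_i\otimes w_{s^i}$, padded with zeros. By property 1 and (C.3), condition (1) holds with margin at least

$$\tfrac12N^{-1/2}(2k^5)^{-p}\ge2d^{-1/2}.$$

We next enforce condition (C.1) of [2]. For each $(x,a)$ in the finite support of $(X,D)$, independently draw a pair $F(x,a)$ from the conditional law of $(S_A,S_B)$. Let $P_{\mathbf s,F}$ have the same law of $(X,D)$, with scores $F(X,D)$. This population belongs to $\mathcal P(d,d^{-1/2})$. Its scores are deterministic given $(X,D)$, so (C.1) holds.

The training subjects and one new subject have distinct tags with probability $1-o(1)$. Their joint law under $P_{\mathbf s,F}$, averaged over $F$, is therefore within $o(1)$ of their law under $P_{\mathbf s}$.

Given $\mathbf s$, the table of $P_{\mathbf s,F}$ is an average of $2^k$ independent tables, one per tag, each with mean the table of $P_{\mathbf s}$. By Chebyshev's inequality and property 4, it is within $\epsilon$ of $\mu$ with probability $1-o(1)$.

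### Step 5. The distinguishing algorithm

Suppose that an efficient procedure violates the theorem. Regret is bounded, so Step 4 shows that for all large $k$ its expected regret on $P_{\mathbf s}$, averaged over $\mathbf s$, is at most $c-\epsilon+o(1)$.

Train the procedure on $P_{\mathbf s}$. Present it with features formed from a uniform block $i$, a fresh tag, and $Z'\sim\Lambda_{s^i,\ell}$. Let $\beta_\ell$ be the probability that it returns $-\ell$, averaged over $\mathbf s$. By property 4, its average regret equals

$$c_1(\mu)\beta_1+c_{-1}(\mu)\beta_{-1}+o(1).$$

Hence

$$\beta_1+\beta_{-1}\le1-\epsilon/c+o(1).\tag{C.4}$$

Given samples that are either planted or null, proceed as follows.

1. Choose a block $i^*$ uniformly, and draw secrets for all other blocks.
2. Generate the training subjects with uniform blocks and fresh tags. In a block $i\ne i^*$, sample from $P_{s^i}$. In block $i^*$, apply the experiment defining $\tilde P_s$ to the given samples.
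3. Draw a fair sign $\ell^*$. Apply Step 1 with this sign to fresh given samples until acceptance, and form a feature vector in block $i^*$ with a fresh tag.
4. Output "planted" if the procedure assigns $\ell^*$ to this vector.

For null samples, the new feature vector and the training data are jointly independent of $\ell^*$. The output is "planted" with probability $1/2+o(1)$.

For planted samples, a paired subject falls in block $i^*$ with probability at most $d^{1-\kappa}/N=o(1)$. Outside that event, property 2 shows that the training data have the law prescribed by $P_{\mathbf s}$, with the unknown secret in block $i^*$. By (C.4), the output is "planted" with probability

$$1-\frac{\beta_1+\beta_{-1}}2+o(1)\ \ge\ \frac12+\frac{\epsilon}{2c}-o(1).$$

The running time is polynomial in $d$, and hence is $2^{O(k^{3/4}\log k)}$. This contradicts (H). ∎

**Remark.** The smoothness and geometric noise conditions in Theorem 3 of [2] can also be imposed, with constants depending on $d$. Add to $X$ an independent perturbation with a $C^\infty$ density supported in a ball of radius $4^{-k}$. For large $k$, the balls around distinct support points are disjoint, so (C.1) persists. The norm remains at most 1 and the margin at least $d^{-1/2}$. All conditional feature densities are now smooth. On the support of $X$, the two optimal classes are a positive distance apart, so the geometric noise condition holds with every exponent. The distinguishing algorithm can add this perturbation itself.
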